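# A Sharp Width Threshold for Copying with Random Orthogonal Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random orthogonal transition matrices are known to help recurrent networks on the copying problem. We determine how large such a matrix must be when the transition and the decoder are linear. Consider words of length $S$ over a fixed alphabet, and a $d\times d$ matrix that is Haar distributed or has independent uniform rotation angles. The threshold is $d=(2+o(1))S$, twice the dimension at which a cyclic shift succeeds. If $d\ge 2S-1$, the untrained matrix and two counter units almost surely suffice to copy every word. If $d\le(2-\varepsilon)S$, then with high probability every encoder and decoder gets a constant fraction of the symbols wrong, even if the matrix may move by order $1/(S\log S)$ in operator norm. For Haar matrices with $d\ge S$, a movement of order $(\log S)/S$ is enough. The lower bound comes from a volume estimate for the nodes of approximate quadrature rules.

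## 1 Introduction

In the copying problem, a recurrent neural network (RNN) reads $S$ symbols, waits for $T$ steps, and then repeats them (Hochreiter & Schmidhuber, 1997; Arjovsky et al., 2016). Henaff, Szlam & LeCun (2016) explained why orthogonal networks do well on it. They built a solution from a "clock" of randomly chosen rotations, which works when its dimension $d$ is large enough relative to $S$ and the alphabet size. They also argued that a random orthogonal matrix is close to this solution, since training need only move its eigenvalues to $(T+S)$-th roots of unity.

This leaves two quantitative questions. How small can a random clock be if the encoder and decoder are chosen as well as possible? And below that size, how far must training move the transition matrix?

In this work we answer the first question to leading order and, for Haar matrices with $d\ge S$, the second up to logarithms. The following holds with high probability for a linear network, a fixed alphabet, a fixed $\varepsilon>0$ and a Haar matrix $Q$.

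| Dimension | Distance from $Q$ to a matrix that solves the problem |
|---|---|
| $d\ge 2S-1$ | $0$ |
| $S\le d\le(2-\varepsilon)S$ | between $c/(S\log S)$ and $C(\log S)/S$ |

The main result is the lower bound. It excludes even a small constant error rate, and it assumes nothing about the delay, the size of the weights, their precision or the classification margin. The threshold $2S$ also holds for the random clocks of Henaff et al. once $T\ge CS\log S$.

Several other works study the memory of linear networks. Jaeger (2002), White et al. (2004) and Gonon et al. (2020) analyze memory capacity, where each lag has its own decoder. Without noise, a generic contracting matrix already attains the largest possible capacity. Charles et al. (2014), Frady et al. (2018) and Orvieto et al. (2024) study the recovery of sequences from the states of random networks. The lower bounds for copying of Jelassi et al. (2024) and François et al. (2025) hold for every transition matrix, so they do not separate random spectra from designed ones. Cao (2026) compares random and designed real decay rates on a different problem, the approximation of power-law kernels. To our knowledge, no threshold separating random from designed orthogonal matrices was known for copying.

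Our factor of two is the classical one between interpolatory and Gaussian quadrature. For *exact* rules it follows from the orthogonality conditions on the node polynomial (see Peherstorfer, 2010). Austin & Trefethen (2017) and Yu & Townsend (2022) study the stability of interpolatory rules at perturbed nodes. We need to show that random nodes admit no *approximate* rule of substantially higher degree, at a tolerance independent of the dimension and with arbitrary signed weights.

## 2 Architectures

### 2.1 LT-RNN

We use the linear-transition RNN (LT-RNN) of Henaff et al. With one-hot inputs $x_t$ and $h_0=0$, it computes
$$h_t=Vh_{t-1}+Ux_t,\qquad y_t=Wh_t,$$
and predicts the class with the largest score in $y_t$. As in their construction, the transition has the form $V=A\oplus I_r$. The real $d\times d$ matrix $A$ stores the word, and the other $r$ units act as counters. Our constructions use $r=2$, and our lower bound allows any $r$.

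### 2.2 Random transition matrices

We consider two distributions for a $d\times d$ orthogonal matrix $Q$. A **Haar matrix** is uniform on $O(d)$. An **independent-angle matrix**, for even $d$, is a direct sum of plane rotations through independent uniform angles.

In both cases the eigenvalues are almost surely distinct. We write the nonreal ones as $e^{\pm i\theta_1},\dots,e^{\pm i\theta_N}$, with $\theta_j\in(0,\pi)$ listed in random order and $N\le d/2$. We condition on $\det Q$, which fixes $N$. We use three standard facts.

* **(F1)** The density of $(\theta_1,\dots,\theta_N)$ is at most $2^N$.
* **(F2)** The number of angles in an interval $I$ is distributed as a sum of independent Bernoulli variables, with mean at most $2N|I|/\pi$.
* **(F3)** For a Haar matrix, with probability $1-O(1/d)$, the $j$-th smallest angle is within $C(\log d)/d$ of $\pi j/N$ for every $j$.

For independent angles, (F1) and (F2) are immediate. Haar angles form a determinantal projection process whose kernel, with respect to Lebesgue measure, has diagonal at most $2N/\pi$. This gives (F2), and Hadamard's inequality bounds the density by $(2N/\pi)^N/N!\le2^N$. See Meckes & Meckes (2013), Propositions 1 and 2, and their Lemma 10 and Section 5 for (F3).

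## 3 Copying Problem

The input is a word $x_1,\dots,x_S$ over $\{1,\dots,K\}$, followed by $T-1$ blanks, a delimiter and $S$ more blanks. The target is blank through time $T+S$, and is $x_j$ at time $T+S+j$.

Fix $S$. We say that $A$ **solves copying** if, for every $K$ and $T$, there are $U,W$ with $r=2$ that give the target the unique largest score at every time on every word. For the lower bound we use a more forgiving measure:
$$\operatorname{err}_K(A)=\inf_{T\ge1,\;r,\;U,\;W}\ \frac1S\sum_{j=1}^S\Pr\big[x_j\text{ does not have the unique largest score at time }T+S+j\big],$$
where the word is uniform. The softmax cross-entropy per recalled symbol is at least $\operatorname{err}_K(A)\log2$.

### 3.1 a solution mechanism

**Lemma 1.** *An invertible matrix $A$ solves copying if there are vectors $u,w$ with*
$$w^\top A^pu=\mathbf 1[p=0]\qquad(|p|<S).\tag{1}$$

*Proof.* Write the state as $(h,\alpha,\beta)$. Encode the symbol $a$ as $(au,1/S,0)$, and the blank and the delimiter as $(0,0,1)$. Give symbol $a$ the score $2a\,w^\top A^{-(T+S)}h-a^2\alpha$. At time $T+S+j$ this equals $x_j^2-(a-x_j)^2$, which is positive and uniquely largest at $a=x_j$.

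Give the delimiter the score $0$ and the blank the score $B((T+\frac12)\alpha-\beta)$. For $B>0$ the latter is positive through time $T+S$ and negative afterwards. Take $B$ large. ∎

**Theorem 1.**

(a) *Every orthogonal matrix with at least $2S-1$ distinct eigenvalues solves copying. In particular, both random matrices of Section 2.2 almost surely do so when $d\ge2S-1$.*

(b) *If $A$ is Haar, $d>2S$ and $u$ is a fixed unit vector, the shortest $w$ satisfying (1) has $\mathbb E\|w\|^2=(d-2)/(d-2S)$.*

(c) *If $Q$ is Haar and $d\ge S$, then with probability $1-O(1/S)$ some orthogonal $A$ with $\|A-Q\|\le C(\log S)/S$ solves copying.*

Part (b) shows that $w$ is of constant size when $d\ge(2+\varepsilon)S$.

*Proof.* (a) Take $u$ with a nonzero component in every eigenspace. The vectors $A^pu$, $|p|<S$, are independent by Vandermonde's determinant, so (1) has a solution.

(b) We use the description of Haar matrices due to Killip & Nenciu (2004). Apply Gram–Schmidt to $u,Au,A^2u,\dots$ to obtain $e_k=\phi_k(A)u$, with $\deg\phi_k=k$. Szegő's recursion reads
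$$\phi_{k+1}(z)=\frac{z\phi_k(z)-\alpha_k\phi_k^*(z)}{\sqrt{1-\alpha_k^2}},\qquad \phi_k^*(z)=z^k\phi_k(1/z),\qquad \alpha_k=\langle Ae_k,\phi_k^*(A)u\rangle .$$
Given $Ae_0,\dots,Ae_{k-1}$, the vector $Ae_k$ is uniform on the unit sphere of their orthogonal complement, which contains the unit vector $\phi_k^*(A)u$. So the $\alpha_k$ are independent and symmetric, and $\mathbb E[\alpha_k^2/(1-\alpha_k^2)]=1/(d-k-3)$.

By induction, the leading coefficient of $\phi_k$ has mean square $\frac{d-2}{d-k-2}$, and each lower coefficient has mean square $\frac{d-2}{(d-k-1)(d-k-2)}$. Up to an orthogonal transformation, the shortest $w$ is $\sum_{k=S-1}^{2S-2}([z^{S-1}]\phi_k)\,e_k$. The sum of the mean squares telescopes to the stated value.

(c) By (F3), changing the angles of $Q$ by $O((\log d)/d)$ within their invariant planes gives a matrix $A$ with characteristic polynomial $z^d+(-1)^d\det Q$. This $A$ is orthogonally conjugate to a cyclic shift with at most one sign changed, the familiar shift register. So (1) holds with $w=u$ for a suitable unit vector. ∎

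### 3.2 a matching lower bound

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $K\ge2$. There is $c=c(\varepsilon,K)>0$ with the following property. Let $3\le d\le(2-\varepsilon)S$, and let $Q$ be a Haar or independent-angle matrix. With probability $1-O_{\varepsilon,K}(1/S)$, every real matrix $A$ with*
$$\|A-Q\|\le\frac{c}{S\log S}$$
*has $\operatorname{err}_K(A)\ge c$.*

We begin with an overview. The same decoder serves at all $S$ recall steps. It must suppress both the symbols still to come and those already output, which accounts for the $2S-1$ conditions in (1). A cyclic shift of dimension $S$ meets them all because the lags $p$ and $p-S$ coincide.

Counting conditions does not prove the theorem. Classification only requires inequalities, and an open set of matrices around the cyclic shift satisfies them. We must show that such coincidences are improbable. To do this, we view the eigenvalues as the nodes of a quadrature rule whose weights are supplied by the encoder and decoder.

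Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal C_L$ be the space of real cosine polynomials of degree less than $L$, with norm $\|f\|^2=\frac1{2\pi}\int_{\mathbb T}f^2$. Call an even probability measure $\nu$ on $\mathbb T$ **admissible** if
$$\sum_{0<|p|<L/2}|\hat\nu(p)|\le1,\qquad \hat\nu(p)=\int\cos(pt)\,d\nu(t).$$
The uniform measure is an example. For $\theta\in(0,\pi)^N$, put $\Theta=\{0,\pi,\theta_1,\dots,\theta_N\}$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and $B>0$ there is $\eta>0$ such that the following holds for all sufficiently large $L$. Let $1\le N\le(1-\varepsilon)L$, and let $\nu$ be admissible. The set of $\theta\in(0,\pi)^N$ for which some real weights $b_\varphi$ satisfy*
$$\Big|\sum_{\varphi\in\Theta}b_\varphi f(\varphi)-\int f\,d\nu\Big|\le\eta\|f\|\qquad\text{for all }f\in\mathcal C_L\tag{2}$$
*has Lebesgue measure at most $e^{-BL}$.*

Since $B$ is arbitrary, this estimate absorbs the density in (F1). We prove it in Section 4.

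*Proof of Theorem 2.* Put $L=S-\lfloor\varepsilon S/4\rfloor$, so that $N\le(1-\varepsilon/4)L$. Take $\eta\le1$ from Theorem 3 with parameters $\varepsilon/4$ and $B=2$. Fix an integer $k\ge16K/\eta^2$. Suppose that a network with transition $V=A\oplus I_r$ has error rate at most $\varepsilon/(8K(16K)^k)$. We will derive (2) for one of a small family of measures.

**Step 1: errors and interference.** Let $u$ be the difference of the encoder columns of symbols 1 and 2, and let $w^\top$ be the difference of their decoder rows. Put
$$g(p)=w^\top V^{T+S+p}u,\qquad \xi_i=\mathbf 1[x_i=1]-\mathbf 1[x_i=2],\qquad X_j=\sum_{i\ne j}\xi_i\,g(j-i).$$
At time $T+S+j$, twice the difference of the two scores is $\xi_jg(0)+X_j+Y_j$. Here $Y_j$ depends only on which positions hold a symbol in $\{1,2\}$, and on the symbols elsewhere.

Given that information, the nonzero $\xi_i$ are independent fair signs. We have $\xi_j\ne0$ with probability $2/K$, and then $\xi_jY_j\le0$ with probability at least $1/2$. If also $-\xi_jX_j\ge g(0)$, the network errs. So the error probability at position $j$ is at least
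$$\tfrac1K\Pr[X_j\ge g(0)].$$
If $g(0)\le0$, this is at least $1/(2K)$ for every $j$, a contradiction. We may therefore rescale $w$ so that $g(0)=1$.

Call $j$ *good* if $\Pr[X_j\ge1]<\frac12(16K)^{-k}$. At most $S-L$ positions are not good. An interval of $L$ consecutive lags containing $0$ lies in the window $\{j-S,\dots,j-1\}$ for $S-L+1$ values of $j$. It therefore lies in the window of a good position.

**Step 2: the interference is nearly sparse.** We split the coefficients as in Montgomery-Smith (1990). Call a nonzero lag *heavy* if $|g(p)|>1/k$, and *light* otherwise. In a good window,
$$\sum_{\rm heavy}|g(p)|<1,\qquad\sum_{\rm light}g(p)^2<\frac{K+1}{k}.\tag{3}$$

If the first bound failed, some set of at most $k$ heavy lags would have total magnitude at least 1. Their signs all align with probability at least $K^{-k}$, and the rest of $X_j$ is independent and symmetric. This contradicts goodness.

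If the second bound failed, we could greedily form $k$ disjoint blocks of light lags, each with sum of squares at least $K/k^2$. The contribution of a block to $X_j$ is symmetric, with variance $\sigma^2\ge2/k^2$ and fourth moment at most $(3+K/2)\sigma^4\le2K\sigma^4$. By the Paley–Zygmund inequality, it is at least $1/k$ with probability at least $1/(16K)$. This again contradicts goodness.

Define $\tilde g$ on $|p|<L$ by keeping $g(0)=1$, erasing the light values, and rounding the heavy values toward zero to multiples of $k^{-2}$. By (3) there are at most $2k$ heavy lags in this range. On this range,
$$\|g-\tilde g\|_2^2\le\frac{2(K+1)}k+\frac2{k^3}\le\frac{4K}k\le\frac{\eta^2}4,\qquad\|g\|_2\le\|\tilde g\|_1+1\le4.\tag{4}$$

The $L\times L$ Toeplitz matrix $[\tilde g(i-j)]$ is diagonally dominant in both rows and columns, so its symmetric part is positive semidefinite. By the Carathéodory–Toeplitz theorem, there is an even probability measure $\nu$ with
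$$\hat\nu(p)=\tfrac12\big(\tilde g(p)+\tilde g(-p)\big)\qquad(|p|<L).$$
It is admissible by (3). Fix one such measure for each possible $\tilde g$. This gives a deterministic family of at most $(2L(2k^2+1))^{2k}$ measures.

**Step 3: passing from $A$ to $Q$.** Define
$$\Xi=\max_{|z|=1+1/S}\ \sum_{\lambda\in\operatorname{spec}Q}\frac1{|z-\lambda|}.$$
By (F2) and a Chernoff bound, with probability $1-O(1/S)$ every arc of length $(\log S)/S$ contains $O(\log S)$ eigenvalues. Summing over arcs gives $\Xi\le CS\log S$. On this event, a small enough $c$ ensures that $\delta=\|A-Q\|$ satisfies $60\,\delta\,\Xi\le\eta/2$.

Let $f\in\mathcal C_L$ vanish on $\Theta$, and put $q(z)=\sum_{|p|<L}\hat f(p)z^{p+L-1}$. Since $f$ is even, $q$ has at least double zeros at $\pm1$. So $q$ is divisible by $(z-1)\det(z-Q)$. The polynomial
$$\tilde q(z)=q(z)\frac{\det(z-A)}{\det(z-Q)}=q(z)\det\!\big(I-(z-Q)^{-1}(A-Q)\big)$$
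has the same degree as $q$, and $\tilde q(V)=0$ by Cayley–Hamilton. Its coefficient vector is therefore orthogonal to $(g(p))_{|p|<L}$.

We have $|\det(I+E)-1|\le e^{\|E\|_*}-1$, where $\|\cdot\|_*$ is the nuclear norm. Hence $|\tilde q-q|\le2\delta\Xi|q|$ on $|z|=1+1/S$. By Parseval's identity, the coefficient vectors of $q$ and $\tilde q$ differ in norm by at most $2e^2\delta\Xi\|f\|$. With (4), this gives
$$\Big|\int f\,d\nu\Big|=\Big|\sum_p\tilde g(p)\hat f(p)\Big|\le\Big(\frac\eta2+8e^2\delta\Xi\Big)\|f\|\le\eta\|f\|.$$
Thus integration against $\nu$ is within $\eta$ of the span of the evaluations at $\Theta$, which is (2).

By Theorem 3 and (F1), the probability that (2) holds for any measure in our family is at most $(2L(2k^2+1))^{2k}\,2^Se^{-2L}$. This is exponentially small in $S$, because $L\ge3S/4$. ∎

### 3.3 Comparison between random and designed clocks

The clock of Henaff et al. has independent angles, uniform among the multiples of $2\pi/(T+S)$. For long delays it has the same threshold.

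**Corollary.** *Fix $\varepsilon\in(0,1)$ and $K\ge2$. There are $c,C>0$ such that, if $T\ge CS\log S$, a $d$-dimensional clock $A$ satisfies the following with probability $1-o(1)$ as $S\to\infty$. If $4\le d\le(2-\varepsilon)S$, then $\operatorname{err}_K(A)\ge c$. If $d\ge(2+\varepsilon)S$, then $A$ solves copying.*

*Proof.* The clock can be sampled by rounding the angles of an independent-angle matrix, which moves that matrix by at most $2\pi/(T+S)$. Theorem 2 gives the first claim.

For the second, consider the first $\lceil(1+\varepsilon/2)S\rceil$ blocks. The expected number of them with real or repeated eigenvalues is $O(S^2/T)=o(S)$. So Theorem 1(a) applies with probability $1-o(1)$. ∎

For the same reason, when $d\le(2-\varepsilon)S$ and $T\ge CS\log S$, rounding the angles of a Haar matrix to the nearest multiples of $2\pi/(T+S)$ does not produce a solution. For $d\ge S$, spacing the angles evenly does.

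When $A=Q$, the proof of Theorem 2 uses only a density bound $e^{O(S)}$ on the randomly ordered angles. So the conclusion $\operatorname{err}_K(Q)\ge c$ also holds for an evenly spaced clock whose angles are independently and uniformly jittered by any fixed fraction of their spacing, with $c$ depending on that fraction.

## 4 Quadrature with Random Nodes

We now prove Theorem 3. The plan is to show that an accurate rule is sensitive to its nodes in at least a constant times $L$ independent directions. Each such direction then costs a factor of order $\eta$ in volume. The difficulty is that the weights are arbitrary and the nodes may cluster, so we cannot rely on a well-conditioned Vandermonde matrix.

We may assume that the $\theta_j$ are distinct. Set
$$m=\lfloor\varepsilon L/4\rfloor,\qquad n=L-m,\qquad D=N+2,\qquad Z=\{f\in\mathcal C_n: f=0\text{ on }\Theta\}.$$
Given weights $b$, write $b_j=b_{\theta_j}$. We measure sensitivity by the linear map
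$$J:Z\to\mathbb R^N,\qquad Jf=\big(b_jf'(\theta_j)\big)_{j\le N}.$$
In this section $C,C_0,C_1$ are absolute constants, and $L$ is large in terms of $\varepsilon$ and $B$. We write $\mu$ for the uniform probability measure on $\mathbb T$, and
$$\Phi_h(t)=\sum_{|p|<h}\Big(1-\frac{|p|}h\Big)e^{ipt}=\frac{\sin^2(ht/2)}{h\sin^2(t/2)}$$
for the Fejér kernel.

### 4.1 Admissible measures are spread out

**Lemma 2.** *Let $\nu$ be admissible.*

(a) *Every arc of length $2/L$ has $\nu$-measure at most $C_0/L$.*

(b) *For $f\in\mathcal C_L$, we have $\int f^2d\nu\le C_1\|f\|^2$.*

(c) *There are $\gamma,R>0$, depending only on $\varepsilon$, such that $\nu([t-R/L,t+R/L])\ge\gamma/L$ for all $t$ outside a set of $\mu$-measure at most $\varepsilon/16$.*

*Proof.* Let $\sigma(t)=\int\Phi_{\lfloor L/2\rfloor}(t-s)\,d\nu(s)$. By admissibility, $\sigma$ is a convex combination of $1$ and functions $1\pm\cos pt$ with $p\neq0$. So $\sigma\le2$, which gives (a).

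For (b), partition $\mathbb T$ into arcs $I$ of length between $1/L$ and $2/L$. On each, $\sup_If^2\le|I|^{-1}\int_If^2+2\int_I|ff'|$. Now sum, using (a) and $\|f'\|\le L\|f\|$.

For (c), concavity gives $\int\log\sigma\,d\mu\ge-\log2$. Apply Markov's inequality to $\log(2/\sigma)\ge0$. For small $\gamma$, it shows that $\sigma\ge2\gamma$ outside a set of measure at most $\varepsilon/16$. By (a), the points with $|s-t|>R/L$ contribute at most $C/R$ to $\sigma(t)$. Choose $R$ so that this is at most $\gamma$, and use that the kernel is at most $L$. ∎

### 4.2 A majorant

The next lemma bounds $J$ from below without any information about individual weights. The use of majorants follows the Chebyshev–Markov–Stieltjes inequalities. The integral in the proof is a half Laplacian of $\operatorname{sign}f$, related to the frequency-localized Bernstein inequalities of Li (2013).

**Lemma 3.** *For every $f\in\mathcal C_n$ there is $F\in\mathcal C_L$ such that*
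$$F\ge m|f|,\qquad\|F\|\le8L\|f\|,\qquad F(t)=2|f'(t)|\ \text{ whenever }f(t)=0.$$

*Proof.* Assume $f\ne0$, and put $s=\operatorname{sign}f$. Let $t_i$ be the points of $\mathbb T$ where $f$ changes sign, and let $s_i$ be its sign just to the right of $t_i$. Define
$$F_0(t)=f(t)\sum_is_i\cot\frac{t-t_i}2,\qquad F(t)=F_0(t)+mf(t)\int\Phi_m(t-u)s(u)\,d\mu(u).$$
The zeros of $f$ cancel the poles, so $F_0$ is a trigonometric polynomial of degree less than $n$. Hence $F$ has degree less than $L$. At a simple zero $t_i$ we get $F(t_i)=2s_if'(t_i)=2|f'(t_i)|$. At a multiple zero, $F$ and $f'$ both vanish.

For $f(t)\ne0$, let $O(t)=\{u:s(u)=-s(t)\}$. Integrating over each arc of this set gives
$$F_0(t)=|f(t)|\int_{O(t)}\frac{du}{2\sin^2((t-u)/2)}.\tag{5}$$
In particular $F_0$ is even, and so is $F$. Since $m\Phi_m(v)\le1/\sin^2(v/2)$, the second term of $F$ equals
$$m|f(t)|\Big(1-\frac1\pi\int_{O(t)}\Phi_m(t-u)\,du\Big)\ \ge\ m|f(t)|-F_0(t).$$
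Thus $F\ge m|f|$.

If $f$ has no sign changes, then $F_0=0$. Otherwise (5) gives $0\le F_0(t)\le4|f(t)|/\min_i|t-t_i|$. Hardy's inequality on each half of each arc between sign changes yields $\|F_0\|\le8\|f'\|\le8n\|f\|$. The second term of $F$ has norm at most $m\|f\|$. ∎

Suppose that (2) holds and $f\in Z$. Apply (2) to $F$. Since $f'(0)=f'(\pi)=0$, we obtain
$$2\sqrt L\,\|Jf\|\ \ge\ 2\sum_jb_j|f'(\theta_j)|\ \ge\ m\int|f|\,d\nu-8L\eta\|f\|.\tag{6}$$

### 4.3 Many sensitive directions

To use (6), we need functions in $Z$ that are large on the support of $\nu$. This takes an argument, since $\nu$ may be atomic. Put
$$\kappa(t)=\max\{f(t)^2:f\in Z,\ \|f\|=1\}.$$
This is also the sum of the squares of an orthonormal basis of $Z$, and $\kappa\le2L$.

**Lemma 4.** *There is $a=a(\varepsilon,B)>0$ such that, for each admissible $\nu$, we have $\int\kappa\,d\nu\ge aL$ for all $\theta$ outside a set of Lebesgue measure at most $\frac12e^{-BL}$.*

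*Proof.* Below, $a_1,a_2,a_3$ are positive constants depending only on $\varepsilon$.

**Large values on a set of positive length.** Let $X(z)=\prod_j(z-e^{i\theta_j})(z-e^{-i\theta_j})$. The complex polynomials of degree at most $2(n-3)$ that are divisible by $X$ form a space of dimension $2n-5-2N\ge\varepsilon L$. Let $\mathcal K$ be its reproducing kernel in $L^2(\mu)$.

On the circle $|\mathcal K|\le2L$, and the diagonal of $\mathcal K$ has mean at least $\varepsilon L$. So $G=\{t:\mathcal K(e^{it},e^{it})\ge\varepsilon L/2\}$ has $\mu(G)\ge\varepsilon/4$.

Remove from $G$ the exceptional set of Lemma 2(c) and the points within $\pi\varepsilon/32$ of $0$ or $\pi$. The remainder has measure at least $\varepsilon/8$. Let $G'$ be the union of the closed arcs of radius $R/L$ centered in it. Fubini's theorem and Lemma 2(c) give $\nu(G')\ge a_1$. Also, $|\sin t|$ is bounded below on $G'$ in terms of $\varepsilon$.

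**Moving to a nearby point.** Fix $t\in G'$, and choose $t_0\in G$ within $R/L$ of it. The polynomial $P=\mathcal K(\cdot,e^{it_0})/(2L)$ satisfies
$$\max_{|z|=1}|P(z)|\le1,\qquad\|P\|^2\le\frac1{2L},\qquad|P(e^{it_0})|\ge\frac\varepsilon4.$$
Replace each factor $z-\zeta$ of $P$ with $|\zeta|<1$ by $1-\bar\zeta z$. This preserves these bounds, the degree bound and divisibility by $X$. Now $P$ has no zeros in the open disc.

Put $\rho=1-1/L$. For $|z|=1\le|\zeta|$ we have $|\rho z-\zeta|\ge\rho|z-\zeta|$. Since $\rho^{2L}\ge1/16$,
$$|P(z)|\le16|P(\rho z)|,\qquad|X(z)|\le16|X(\rho z)|\qquad(|z|=1).$$
The function $-\log|P|$ is nonnegative and harmonic in the disc, and is at most $\log(64/\varepsilon)$ at $\rho e^{it_0}$. Harnack's inequality along a chain of $O(R+1)$ discs of radius $1/L$ gives $|P(\rho e^{it})|\ge a_2$.

Consider the polynomial $\tilde P(z)=P(\rho z)X(z)/X(\rho z)$. It is divisible by $X$ and has $\|\tilde P\|\le16/\sqrt{2L}$. From $|\rho e^{iu}-1|^2=L^{-2}+\rho|e^{iu}-1|^2$ we get $|\tilde P(e^{it})|\ge a_2e^{-\Psi(t)}$, where
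$$\Psi(t)=\sum_j\big(\psi(t-\theta_j)+\psi(t+\theta_j)\big),\qquad\psi(u)=\frac12\log\Big(1+\frac1{L^2|e^{iu}-1|^2}\Big).$$

Split $e^{-i(n-3)u}\tilde P(e^{iu})$ into its even and odd parts $H_e$ and $H_o$. The real and imaginary parts of $H_e(u)\sin^2u$ and $H_o(u)\sin u$ lie in $Z$ and have norm at most $\|\tilde P\|$. One of these four functions has magnitude at least $\frac14|\tilde P(e^{it})|\sin^2t$ at $t$. Therefore
$$\kappa(t)\ge a_3Le^{-2\Psi(t)}\qquad(t\in G').\tag{7}$$

**The nodes rarely make $\Psi$ large.** Put $\Lambda(u)=L\int\psi(t-u)\,d\nu(t)$. Since $\nu$ is even, $\int\Psi\,d\nu=\frac2L\sum_j\Lambda(\theta_j)$.

The points with $|t-u|>1/L$ contribute at most $C$ to $\Lambda(u)$, by Lemma 2(a) and the bound $\psi(v)\le C/(Lv)^2$ for $|v|\le\pi$. On the remaining arc, $L\nu/C_0$ has mass at most one and $\psi(v)\le\log(C/(L|v|))$. Jensen's inequality gives
$$e^{\Lambda(u)/(2C_0)}\le C+C\int_{|t-u|\le1/L}(L|t-u|)^{-1/2}\,L\,d\nu(t).$$
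The integral of the right side over $u$ is at most an absolute constant. By Markov's inequality, the set where $\sum_j\Lambda(\theta_j)>B'L$ has measure at most $C^Ne^{-B'L/(2C_0)}$. Choose $B'=B'(B)$ to make this at most $\frac12e^{-BL}$.

Outside this set, $\int\Psi\,d\nu\le2B'$. Then $\Psi\le4B'/a_1$ on a subset of $G'$ of $\nu$-measure at least $a_1/2$, and (7) completes the proof. ∎

Now set
$$M=\lceil aL/(2C_1)\rceil,\qquad\tau=a\varepsilon/400.$$

**Lemma 5.** *If $\int\kappa\,d\nu\ge aL$ and (2) holds with $\eta\le\tau$, then $J$ has at least $M$ singular values of size at least $\tau\sqrt L$.*

*Proof.* Otherwise $\|Jf\|\le\tau\sqrt L\|f\|$ on a subspace $Z'\subseteq Z$ of codimension at most $M-1$. Let $\kappa'$ be the analogue of $\kappa$ for $Z'$. By Lemma 2(b), $\int\kappa'd\nu\ge aL-C_1(M-1)\ge aL/2$.

Let $f$ be a standard Gaussian vector in $Z'$. Then $\mathbb E\|f\|\le\sqrt L$. Since $\kappa'\le2L$,
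$$\mathbb E\int|f|\,d\nu=\sqrt{2/\pi}\int\sqrt{\kappa'}\,d\nu\ge\frac{a\sqrt L}4.$$
Take expectations in (6), and use $m\ge\varepsilon L/5$. This gives $a\varepsilon/20\le2\tau+8\eta\le a\varepsilon/40$, a contradiction. ∎

### 4.4 From sensitivity to volume

The last step combines the area formula with an algebraic count of preimages, a standard method in real algebraic geometry (see Yomdin & Comte, 2004). We use the following case of Milnor's (1964) bound: a subset of $\mathbb R^s$ defined by polynomial equations of degree at most two has at most $2\cdot3^{s-1}$ connected components.

**Lemma 6.** *The set of $\theta$ for which some weights satisfy both (2) and the conclusion of Lemma 5 has measure at most $C^L(\eta/\tau)^M$.*

*Proof.* Identify $\mathcal C_n$ with $\mathbb R^n$ through an orthonormal basis. Let $v_\varphi$ represent evaluation at $\varphi$, let $v'_\varphi$ be its derivative in $\varphi$, and let $y_0$ represent integration against $\nu$. The $D$ vectors $v_\varphi$, $\varphi\in\Theta$, are a basis of $Z^\perp$, and (2) gives $\|\sum b_\varphi v_\varphi-y_0\|\le\eta$. We may assume $M\le\min(N,n-D)$, since otherwise the set is empty.

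Write $\Pi$ for the projection onto $Z$, $\operatorname{vol}$ for the square root of a Gram determinant, and $\omega_s$ for the volume of the unit ball in $\mathbb R^s$. The columns of $J^*$ are $b_j\Pi v'_{\theta_j}$. The principal $M\times M$ minors of $JJ^*$ sum to at least $(\tau^2L)^M$. So some set $I$ of $M$ indices satisfies
$$\operatorname{vol}\big(b_j\Pi v'_{\theta_j}:j\in I\big)\ge2^{-N/2}(\tau\sqrt L)^M.\tag{8}$$

Fix $I$ and the angles outside $I$. Let $\Gamma$ be the set of $\theta_I$ for which some weights satisfy (2) and (8). Consider the map
$$Y(\theta_I,b)=\sum_{\varphi\in\Theta}b_\varphi v_\varphi$$
on the open set $\Omega\subset\mathbb R^{M+D}$ where the nodes are distinct and $\|Y-y_0\|<2\eta$. Its Jacobian is
$$\mathcal J=\operatorname{vol}(v_\varphi:\varphi\in\Theta)\cdot\operatorname{vol}\big(b_j\Pi v'_{\theta_j}:j\in I\big).$$
We bound $\int_\Omega\mathcal J$ from both sides.

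**Lower bound.** Fix $\theta_I\in\Gamma$, with witnessing weights $b$. Integrate over the weights $\tilde b$ for which $\Delta=\sum(\tilde b_\varphi-b_\varphi)v_\varphi$ has norm less than $\eta$. The change of variables to $\Delta\in Z^\perp$ cancels the first factor of $\mathcal J$. This is why the conditioning of the nodes plays no role.

The second factor is the left side of (8) times $\prod_{j\in I}|1+\ell_j(\Delta)|$, for some linear forms $\ell_j$. For any real $x$, the mean of $\log|1+sx|$ over $s\in[\frac12,1]$ is at least $-4$. This is clear for $|x|\le\frac12$, and otherwise the mean is at least $\log|x|+\log\frac14-1$. Polar coordinates and Jensen's inequality now give
$$\int_{\|\Delta\|<\eta}\prod_{j\in I}|1+\ell_j(\Delta)|\,d\Delta\ge2^{-D}e^{-4M}\omega_D\eta^D.$$
Hence
$$\int_\Omega\mathcal J\ge C^{-L}\,|\Gamma|\,(\tau\sqrt L)^M\,\omega_D\,\eta^D.\tag{9}$$

**Upper bound.** By the Cauchy–Binet formula, $\mathcal J\le\sum_H|\det dY_H|$. Here $H$ ranges over the at most $2^L$ sets of $D+M$ coordinates, and $Y_H$ is the corresponding projection of $Y$. We claim that every point $\zeta$ has at most $M!\,9^L$ preimages under $Y_H$ at which the determinant is nonzero.

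To a preimage, associate $y=Y(\theta_I,b)$ and the monic polynomial $q(x)=\prod_{j\in I}(x-\cos\theta_j)$. This assignment is at most $M!$-to-one. Let $\chi(t)$ be the product of $\cos t-\cos\varphi$ over the fixed nodes. The pair $(y,q)\in\mathbb R^{n+M}$ satisfies
$$y_H=\zeta,\qquad\big\langle y,\ \chi(t)\,q(\cos t)\cos(pt)\big\rangle=0\quad(0\le p<n-D).$$
These equations have degree at most two, and the second group says that $y\in Z^\perp$.

The roots of $q$ are simple and lie in $(-1,1)$. So every nearby real solution comes from a nearby preimage. By the inverse function theorem, a preimage with nonzero determinant gives an isolated solution. Milnor's bound proves the claim.

The image of $Y_H$ lies in a ball of radius $2\eta$, so the area formula gives
$$\int_\Omega\mathcal J\le18^L\,M!\,\omega_{D+M}\,(2\eta)^{D+M}.\tag{10}$$
We have $\omega_{D+M}\le\omega_D\omega_M$ and $M!\,\omega_M\le(2\pi eM)^{M/2}\le(5\sqrt L)^M$. Comparing (9) and (10) yields $|\Gamma|\le C^L(\eta/\tau)^M$. Integrating over the other angles and summing over $I$ costs a factor of at most $(2\pi)^N$. ∎

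*Proof of Theorem 3.* By Lemmas 4, 5 and 6, for $\eta\le\tau$ the set in question has measure at most
$$\tfrac12e^{-BL}+C^L(\eta/\tau)^{aL/(2C_1)}.$$
Neither $a$ nor $\tau$ depends on $\eta$. A small enough $\eta=\eta(\varepsilon,B)$ therefore makes this at most $e^{-BL}$. ∎

## 5 Conclusion

For a fixed alphabet and long delays, the random clock solution to the copying problem can be brought down to dimension $(2+o(1))S$. No choice of linear encoder and decoder brings it further. For a Haar matrix with $S\le d\le(2-\varepsilon)S$, the nearest solution is at distance $S^{-1+o(1)}$. In this range a random orthogonal initialization is close to a solution, as Henaff et al. suggested, but any successful training procedure must change the transition matrix.

Three things remain open. Our error constant is very small and depends on the alphabet, and we do not determine the best error as a function of $d/S$. The bounds on the distance to a solution differ by a factor of $\log^2S$. Finally, the lower bound uses the linearity of the decoder, so it does not cover $l_2$ pooling.
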